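# How decisive are proportional marginal effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional marginal effects (PME) and Shapley effects both divide the variance of a model's output among its inputs. The PME are regarded as the more decisive of the two, and the Shapley effects as the more egalitarian. This work shows that, for independent inputs, the roles are reversed up to universal constants. First, the Euclidean norm of the PME is at most $1/(1-\Omega)=2.3102\ldots$ times that of the flattest possible sharing of the interactions, where $\Omega e^\Omega=1$. This constant is optimal, and the exponent $2$ of the norm cannot be increased. For the Shapley effects, the same ratio can be of order $\sqrt d$ in dimension $d$. Second, for every $k$, the $k$ largest PME sum to at most $11.2$ times the $k$ largest Shapley effects, and no converse holds. The first bound extends to arbitrarily dependent inputs with an explicit remainder.

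## 1. Introduction

Global sensitivity analysis (GSA) looks for the inputs responsible for the uncertainty of an output $Y=G(X_1,\dots,X_d)$. Let $D=\{1,\dots,d\}$. Variance-based methods start from the closed and total Sobol' indices
$$
S^{\rm clos}_A=\frac{\mathbb V(\mathbb E[Y\mid X_A])}{\mathbb V(Y)},\qquad S^T_A=1-S^{\rm clos}_{D\setminus A},\qquad A\subseteq D,
$$
and from the Sobol' indices $S_A$, determined by $S^{\rm clos}_A=\sum_{B\subseteq A}S_B$. For independent inputs, the $S_A$ are the nonnegative variance shares of the main effects and interactions. To obtain one share per input, each interaction must be divided among its members. The Shapley effects [15] divide it equally:
$$
\mathrm{Sh}_i=\sum_{A\ni i}\frac{S_A}{|A|}.
$$

Under dependence, an input absent from the model can have a positive Shapley effect. Herin, Il Idrissi, Chabridon and Iooss [9] removed this defect by applying the proportional values of Feldman and Ortmann [5, 14] to $S^T$. The resulting proportional marginal effects (PME) extend a measure from linear regression [8], and Cho and Joseph [2] have since adapted them to noisy data.

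A second advantage is put forward in [9]. The PME tend to give more decisive hierarchies than the Shapley effects, in particular under strong correlation, and this is attributed to their proportional rather than egalitarian principle. The evidence consists of test-cases, and the authors caution against generalizing from them. Indeed, at zero correlation, their Ishigami experiment shows the PME favoring the weaker of two interacting inputs.

Related general results do not settle the matter. Feldman proved that the proportional values of a positive convex game lie in its core [5], and he computed their derivatives [6]. The flattest point of such a core is the egalitarian solution of Dutta and Ray [4], which is also Fujishige's minimum-norm base [7]. Majorization was used in [3] to compare the Shapley values of two variance-related games. To our knowledge, the concentration of the PME has not been bounded in terms of these other allocations.

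This paper asks how decisive the PME can be when the variance to be shared comes from interactions. The answer is that they are within a constant factor of the *least* decisive allocation, denoted $\mathrm{Eg}$. Table 1 summarizes the results.

| Ratio | Worst case for independent inputs |
|---|---|
| $\Vert\mathrm{PME}\Vert_2\,/\,\Vert\mathrm{Eg}\Vert_2$ | supremum exactly $1/(1-\Omega)=2.3102\ldots$ |
| $\Vert\mathrm{Sh}\Vert_2\,/\,\Vert\mathrm{Eg}\Vert_2$ | of order $\sqrt d$ |
| Sum of the $k$ largest shares, PME over Shapley | supremum between $1.58$ and $11.2$ |
| Sum of the $k$ largest shares, Shapley over PME | unbounded |

*Table 1: Concentration of the PME and of the Shapley effects.*

Section 2 presents the allocations to be compared, and Section 3 states the results. Section 4 examines their limits on analytical cases. Section 5 discusses what remains open. The proofs are gathered in the Appendix.

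Throughout, $0<\mathbb V(Y)<\infty$ and $A_{-i}=A\setminus\{i\}$. For $x\in\mathbb R_+^D$, the sorted coordinates are $x_{(1)}\ge\dots\ge x_{(d)}$, and $M_A=M_A(x)=\max_{i\in A}x_i$, with $M_\emptyset=0$. The constant $\Omega=0.56714\ldots$ solves $\Omega e^\Omega=1$, and
$$
\kappa=\frac1{1-\Omega}.
$$

## 2. Cooperative games and the concentration of variance allocations

This section recalls the PME and introduces the benchmarks against which their concentration is measured.

### 2.1. Proportional marginal effects

A game is a real function $v$ on the subsets of $D$ with $v(\emptyset)=0$. It is *monotonic* if it is nondecreasing for inclusion, and *positive* if $v(A)>0$ for all $A\neq\emptyset$. Let $\mathcal S_A$ be the set of orderings of $A$, and $C_j(\pi)$ the set of the first $j$ elements of an ordering $\pi$. The proportional values of a positive monotonic game are
$$
\mathrm{PV}_i(A,v)=\frac{Z(A_{-i})}{Z(A)},\qquad Z(A)=\sum_{\pi\in\mathcal S_A}\prod_{j=1}^{|A|}\frac1{v(C_j(\pi))},\qquad Z(\emptyset)=1 .
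$$
They sum to $v(A)$ and are homogeneous of degree one in $v$.

For a monotonic game that is not positive, [9, Theorem 1] replaces the zero values on nonempty coalitions by $\varepsilon$ and lets $\varepsilon\downarrow0$. Adding $\varepsilon$ to the value of every nonempty coalition gives the same limit, since the ratio of the two regularized games tends to one on each such coalition. The second regularization is used below. One then sets
$$
\mathrm{PME}=\mathrm{PV}(D,S^T).
$$

**Example 1 (Two inputs).** If $d=2$ and $S_1^T+S_2^T>0$, then $\mathrm{PME}_1=S^T_1/(S^T_1+S^T_2)$. Since $S_1^T+S_2^T=1+S_{12}$,
$$
\mathrm{PME}_1=S_1+\frac{S_2^T}{S_1^T+S_2^T}\,S_{12},\qquad \mathrm{PME}_1-\frac12=\frac{\mathrm{Sh}_1-\frac12}{1+S_{12}} .
$$
The term $S_{12}$ is thus shared in *inverse* proportion to the total indices. This sharpens the hierarchy when $S_{12}<0$, and flattens it when $S_{12}>0$.

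### 2.2. Synergistic models and the egalitarian allocation

**Definition 1 (Synergistic model).** A model is *synergistic* if $S_A\ge0$ for all $A\subseteq D$.

Every model with independent inputs is synergistic, and Section 4.3 gives dependent examples. For a synergistic model, $S^{\rm clos}$ is supermodular: the marginal contribution of an input increases with the coalition that it joins.

When $S^{\rm clos}$ is supermodular, its *core*
$$
\Big\{b\in\mathbb R^D:\ \sum_{i\in D}b_i=1,\ \ \sum_{i\in A}b_i\ge S_A^{\rm clos}\ \text{ for all }A\Big\}
$$
is the set of its random order allocations [19]. These are the averages, over orderings, of the vectors of marginal contributions. The core contains the Shapley effects. It also contains the PME, since passing from $S^T$ to $S^{\rm clos}$ only reverses the orderings. For a synergistic model, it contains every allocation that divides each $S_A$ among the members of $A$. See [10] for a review of these families.

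The *egalitarian allocation* $\mathrm{Eg}$ is the point of the core with the smallest Euclidean norm. It is majorized by every point of the core [4, 7]. The Euclidean norm is a standard measure of concentration, since $1/\|b\|_2^2$ is the effective number of inputs among which $b$ spreads the variance.

### 2.3. Monotonic attributions

The following benchmark makes sense under any dependence.

**Definition 2 (Monotonic attribution).** A vector $b\in\mathbb R_+^D$ is a *monotonic attribution with deficit $\delta$* if
$$
S^{\rm clos}=u_0+u_1+\dots+u_d
$$
for monotonic games such that $u_0(D)=\delta$ and, for each $j\in D$, $u_j(D)=b_j$ and $u_j(A)=0$ whenever $j\notin A$.

Here $u_j(A)$ is the credit given to $X_j$ when only $X_A$ is observed. Observing more inputs never reduces it. The deficit $\delta=1-\sum_jb_j$ is the variance left unassigned. For $\delta=0$, this is a population monotonic allocation scheme in the sense of Sprumont [20].

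If $S^{\rm clos}$ is supermodular, every point of the core is a monotonic attribution with zero deficit [20]. To see this, take
$$
u_{\pi_j}(A)=S^{\rm clos}_{A\cap C_j(\pi)}-S^{\rm clos}_{A\cap C_{j-1}(\pi)}
$$
for a fixed ordering $\pi$, and then average over orderings.

## 3. From proportional sharing to near-egalitarian allocations

The proportional values are first written as boundary values of a probability density. This representation is then used to compare the PME with the egalitarian allocation and with the Shapley effects.

### 3.1. Proportional values as densities at the origin

The Lovász extension [12] of a game is
$$
\hat v(x)=\int_0^\infty v(\{l:x_l>s\})\,ds,\qquad x\in\mathbb R_+^D .
$$
At points with distinct positive coordinates,
$$
\partial_i\hat v(x)=v(U_i\cup\{i\})-v(U_i),\qquad U_i=\{l:x_l>x_i\}. \tag{1}
$$
A vector of $\mathbb R_+^A$ is always extended by zeros outside $A$.

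**Lemma 1.** *Let $v$ be positive and monotonic. Then $Z(A)=\int_{\mathbb R_+^A}e^{-\hat v(x)}dx$. Let $\xi$ have density $e^{-\hat v}/Z(D)$ on $\mathbb R_+^D$, and let $\phi=\mathrm{PV}(D,v)$. Then*
$$
\phi_i=\lim_{t\downarrow0}\frac{\mathbb P(\xi_i\le t)}t, \tag{2}
$$
*and, for every bounded Lipschitz function $h$,*
$$
\mathbb E[\partial_i\hat v(\xi)\,h(\xi_i)]=h(0)\,\phi_i+\mathbb E[h'(\xi_i)]. \tag{3}
$$

The formula for $Z$ is the Hepp sector decomposition, which Panzer [16] and Borinsky [1] use for Feynman integrals. Its short proof is included in Appendix A.1.

For a synergistic model with positive total indices, $v=S^T$ has the extension $\hat v=\sum_AS_AM_A$. Taking $h=1$ gives
$$
\mathrm{PME}_i=\sum_{A\ni i}S_A\,\mathbb P\big(\xi_i=M_A(\xi)\big).
$$
Each interaction goes to the member with the largest $\xi_i$. By (2), however, an input with a large PME tends to have a small $\xi_i$. The results below quantify this negative feedback.

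### 3.2. Comparison with the egalitarian allocation

**Theorem 1 (Near-minimal norm).** *For any model, any input distribution, and any monotonic attribution $b$ with deficit $\delta$,*
$$
\|\mathrm{PME}\|_2\le\kappa\,\|b\|_2+\tfrac32\,\delta .
$$
*In particular, if the inputs are independent, or more generally if $S^{\rm clos}$ is supermodular, then*
$$
\|\mathrm{Eg}\|_2\le\|\mathrm{PME}\|_2\le\kappa\,\|\mathrm{Eg}\|_2 .
$$

**Theorem 2 (Optimality of the constant).** *The supremum of $\|\mathrm{PME}\|_2/\|\mathrm{Eg}\|_2$, over all dimensions and all models with independent inputs, equals $\kappa$. It is approached by multilinear polynomials of standard Gaussian inputs.*

The proofs are given in Appendices A.2 and A.3. In words, if some sharing of the interactions spreads the variance over $N$ effective inputs, then the PME spread it over at least $(1-\Omega)^2N>0.187\,N$. Under arbitrary dependence, the PME can be concentrated only if every monotonic attribution is itself concentrated or leaves much of the variance unassigned.

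### 3.3. Comparison with the Shapley effects

Against the Shapley effects, the whole sorted profile of the PME can be controlled. This relies on a monotonicity property. For nonnegative weights $\sigma=(\sigma_A)_{A\ne\emptyset}$, define
$$
v_\sigma(B)=\sum_{A:\,A\cap B\neq\emptyset}\sigma_A,\qquad \mathrm{Sh}_i(\sigma)=\sum_{A\ni i}\frac{\sigma_A}{|A|}.
$$
A synergistic model has $S^T=v_\sigma$ with $\sigma_A=S_A$.

**Proposition 1.**

1. *If $\sigma_A\le\sigma'_A$ for all $A$, then $\mathrm{PV}_i(D,v_\sigma)\le\mathrm{PV}_i(D,v_{\sigma'})$ for all $i\in D$.*
2. *If $v_\sigma$ is positive and $i\in B\subseteq D$, then $\mathrm{PV}_i(D,v_\sigma)\le\mathrm{PV}_i(B,v_\sigma)$.*

Thus, strengthening a main effect or an interaction never reduces the absolute variance that the PME assign to any input. In particular, an input cannot take variance from its partners by becoming stronger.

**Theorem 3 (Approximate majorization).** *For every synergistic model, $\mathrm{PME}_{(1)}\le2e\,\mathrm{Sh}_{(1)}$. Moreover, for $1\le k<d$,*
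$$
\sum_{j=1}^k\mathrm{PME}_{(j)}\ \le\ 3\sum_{j=1}^k\mathrm{Sh}_{(j)}+3ek\,\mathrm{Sh}_{(k+1)}\ \le\ 3(1+e)\sum_{j=1}^k\mathrm{Sh}_{(j)} .
$$

These results are proved in Appendices A.4 and A.5. By Ky Fan's dominance theorem [13], it follows that $\|\mathrm{PME}\|\le3(1+e)\|\mathrm{Sh}\|$ for every norm invariant under permutations and sign changes of the coordinates.

## 4. Illustration on analytical cases

The first case shows that Theorem 3 has no converse and that Theorem 1 stops at the exponent $2$. The second shows that Theorem 3 needs a constant larger than one. In both, the inputs are independent standard Gaussian variables and $n=d-1$. The third case concerns dependent inputs.

### 4.1. A multiplicative factor

Consider
$$
Y=X_1(X_2+\dots+X_d).
$$
Here $S_1^T=1$ and $\mathrm{Sh}_1=1/2$. The game $v=nS^T$ has $\hat v=\sum_{j\ge2}\max(x_1,x_j)$. Lemma 1 gives $Z(D_{-1})=1$ and $Z(D)=\int_0^\infty(1+t)^ne^{-nt}dt$. The binomial formula and Laplace's method yield
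$$
\mathrm{PME}_1=\Big(\sum_{k=0}^n\frac{n!}{(n-k)!\,n^k}\Big)^{-1}\sim\sqrt{\frac2{\pi n}} .
$$

| $n$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\mathrm{Sh}_1$ | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| $\mathrm{PME}_1$ | 0.5 | 0.4 | 0.215 | 0.076 | 0.025 |

*Table 2: Share of the multiplicative factor.*

An input that multiplies the whole output therefore has a vanishing PME. Both $\mathrm{Sh}_{(1)}/\mathrm{PME}_{(1)}$ and $\|\mathrm{Sh}\|_2/\|\mathrm{PME}\|_2$ are of order $\sqrt d$.

Giving a fraction $1/d$ of each interaction to $X_1$ produces the uniform allocation, which is therefore $\mathrm{Eg}$. Hence $\|\mathrm{Sh}\|_2/\|\mathrm{Eg}\|_2\ge\sqrt d/2$, while this ratio never exceeds $\sqrt d$ in any model.

For $p>2$, the ratio $\|\mathrm{PME}\|_p/\|\mathrm{Eg}\|_p$ is here of order $d^{1/2-1/p}$. This is the worst possible order for independent inputs, because Theorem 1 gives
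$$
\|\mathrm{PME}\|_p\le\|\mathrm{PME}\|_2\le\kappa\,d^{1/2-1/p}\|\mathrm{Eg}\|_p .
$$

### 4.2. Equal Shapley effects with unequal PME

Let
$$
Y=X_1+(n^{1/2}+n^{1/4}X_1)\,X_2\cdots X_d .
$$
The components on $\{1\}$, $D_{-1}$ and $D$ have variances $1$, $n$ and $\sqrt n$. Hence $\mathbb V(Y)\,\mathrm{Sh}_i=1+\sqrt n/d$ for every $i$. By Lemma 1,
$$
\frac1{\mathbb V(Y)\,\mathrm{PME}_1}=\int_0^\infty\mathbb E\big[e^{-t-\sqrt n\,(t-M)_+}\big]dt,
$$
where $M$ has a gamma distribution with shape $n$ and rate $n+\sqrt n$. Since $M\to1$ in probability, the integral tends to $1-1/e$ by dominated convergence. Thus
$$
\frac{\mathrm{PME}_1}{\mathrm{Sh}_{(1)}}\longrightarrow\frac e{e-1}>1.58 .
$$

### 4.3. Correlated Gaussian inputs

Let $Y$ be linear in a Gaussian vector with unit variances and nonsingular correlation matrix $I-W$. Assume that the correlations are nonpositive and that $c_i=\mathrm{Cov}(X_i,Y)\ge0$ for all $i$. Then $W$ has nonnegative entries, and its spectral radius is below one by the Perron–Frobenius theorem. Consequently,
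$$
\mathbb V(Y)\,S_A^{\rm clos}=c_A^\top(I-W_{AA})^{-1}c_A=\sum_{k\ge0}c_A^\top (W_{AA})^kc_A .
$$
This is a sum of nonnegative weights over the walks in $A$. The walks that visit exactly $B$ have total weight $\mathbb V(Y)S_B$. The model is therefore synergistic, and Theorems 1 and 3 both apply.

Positive correlation can behave quite differently. Let $Y=X_1$, and let all correlations equal $\rho\in(0,1)$. By [9, Proposition 1], $\mathrm{PME}=(1,0,\dots,0)$. As $\rho\uparrow1$, $S_A^{\rm clos}\to1$ for every nonempty $A$, so the Shapley effects become uniform. The hypothesis of Theorem 3 thus cannot be dropped.

## 5. Discussion and perspectives

The decisiveness of the PME under strong correlation does not follow from the proportional principle alone. Beyond a constant factor, it requires negative Sobol' indices, that is, redundancy among the inputs. For independent inputs, the same principle produces a nearly egalitarian allocation. This matters for factor fixing: in a large model with interactions, an input can have a small PME and a total index equal to one.

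Since the constants do not depend on $d$, the bounds are most informative in high dimension. The constant $\kappa$ and the exponent $2$ are optimal. The best constant in Theorem 3 is not determined here, and is only shown to lie between $e/(e-1)$ and $3(1+e)$. It also remains open whether that theorem extends to all supermodular games.

## Appendix A. Proofs

For a positive monotonic game, $\mathbb P_A$ and $\mathbb E_A$ refer to the density $e^{-\hat v}/Z(A)$ on $\mathbb R_+^A$. The subscript is omitted when $A=D$.

### A.1. Proof of Lemma 1

Let $a=|A|$ and $\pi\in\mathcal S_A$. On the cone $x_{\pi_1}>\dots>x_{\pi_a}>0$,
$$
\hat v(x)=\sum_{j=1}^av(C_j(\pi))\,(x_{\pi_j}-x_{\pi_{j+1}}),\qquad x_{\pi_{a+1}}:=0 .
$$
The gaps range over $(0,\infty)^a$, and the change of variables has unit Jacobian. The integral of $e^{-\hat v}$ over the cone is therefore $\prod_jv(C_j(\pi))^{-1}$. Summing over $\pi$ gives $Z(A)$.

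The function $\hat v$ is Lipschitz, and $\hat v\ge M_D\min_iv(\{i\})$. The density of $\xi_i$ is thus continuous, with value $Z(D_{-i})/Z(D)$ at zero. This proves (2). Integration by parts in $x_i$ gives (3). ∎

### A.2. Proof of Theorem 1

For $0\le j\le d$, set $v_j(A)=u_j(D)-u_j(D\setminus A)$. These games are monotonic and sum to $v=S^T$. They satisfy $v_0(D)=\delta$ and
$$
v_j(A)=b_j\quad\text{whenever }j\in A. \tag{4}
$$
Add $\varepsilon/d$ to each of $v_1,\dots,v_d$ on nonempty coalitions. This preserves (4), with $b_j+\varepsilon/d$ in place of $b_j$. Since one can let $\varepsilon\downarrow0$ at the end, we may assume that $v$ is positive and that all $b_j>0$.

Let $\phi$ and $\xi$ be as in Lemma 1, and put
$$
\Gamma_i=\sum_{j\in D_{-i}}\partial_i\hat v_j(\xi),\qquad\delta_i=\mathbb E[\partial_i\hat v_0(\xi)],\qquad a_i=\phi_i-\delta_i .
$$
By (1), and by (3) with $h=1$, these quantities are nonnegative and $\sum_i\delta_i=\delta$. Since $\partial_i\hat v_i\le b_i$,
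$$
\Gamma_i\ge\partial_i\hat v(\xi)-b_i-\partial_i\hat v_0(\xi). \tag{5}
$$
The proof bounds $\sum_i\mathbb E[\Gamma_i/\xi_i]$ from both sides.

*Step 1: upper bound.* Fix $j\in D$ and let $i\ne j$. By (1) and (4), $\partial_i\hat v_j(x)=0$ when $x_j>x_i$. When $x_j<x_i$, it equals a nonnegative function $g_i(x_{-j})$ that does not depend on $x_j$. This function is the marginal contribution of $i$ to $v_j$ in the decreasing ordering of $x_{-j}$. By telescoping, $\sum_{i\ne j}g_i=v_j(D_{-j})\le b_j$.

The density $p$ of $\xi$ is nonincreasing in $x_j$. Therefore
$$
\begin{aligned}
\sum_{i\ne j}\mathbb E\Big[\frac{\partial_i\hat v_j(\xi)}{\xi_i}\Big]
&=\sum_{i\ne j}\int g_i(x_{-j})\Big(\frac1{x_i}\int_0^{x_i}p(x)\,dx_j\Big)dx_{-j}\\
&\le b_j\int p(x)\big|_{x_j=0}\,dx_{-j}=b_j\phi_j .
\end{aligned}
$$
Summing over $j$ gives
$$
\sum_i\mathbb E[\Gamma_i/\xi_i]\le\langle b,\phi\rangle\le\|b\|_2\,(\|a\|_2+\delta). \tag{6}
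$$

*Step 2: lower bound.* Define $\psi(r)=0$ for $0\le r\le1$, and
$$
\psi(r)=\frac{r-1}{\Lambda(r)},\qquad\Lambda(r)=\log\frac r{r-1},\qquad r>1 .
$$
We claim that
$$
\mathbb E[\Gamma_i/\xi_i]\ge b_i^2\,\psi(a_i/b_i). \tag{7}
$$
Only the case $a_i>b_i$ needs proof. Let $y_0=a_i/(a_i-b_i)$. The function $y\mapsto b_i/\log y$ is positive, decreasing and convex on $(1,\infty)$. Write its tangent at $y_0$ as $\alpha-\beta y$, where $\alpha>\beta>0$, and set
$$
h(t)=(\alpha-\beta e^{b_it})_+ .
$$
This function is Lipschitz and satisfies
$$
h(t)\le\frac1t,\qquad 0\le h\le h(0)=\alpha-\beta,\qquad h'-b_ih\ge-\alpha b_i\ \text{ a.e.}
$$
Using (5) and (3),
$$
\begin{aligned}
\mathbb E[\Gamma_i/\xi_i]\ge\mathbb E[\Gamma_ih(\xi_i)]
&\ge h(0)(\phi_i-\delta_i)+\mathbb E[h'(\xi_i)-b_ih(\xi_i)]\\
&\ge(\alpha-\beta)a_i-\alpha b_i\\
&=(a_i-b_i)(\alpha-\beta y_0)=\frac{(a_i-b_i)\,b_i}{\log y_0}.
\end{aligned}
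$$
This is (7).

*Step 3: conclusion.* The function $\psi$ is continuously differentiable. For $r>1$,
$$
\frac{\psi'(r)}r=\frac1{r\Lambda(r)}+\frac1{(r\Lambda(r))^2},\qquad r\Lambda(r)=\sum_{k\ge1}\frac{r^{1-k}}k .
$$
Hence $\psi'(r)/r$ is nonnegative and nondecreasing, so both $\psi$ and $s\mapsto\psi(\sqrt s)$ are convex.

Put $r=\|a\|_2/\|b\|_2$. Jensen's inequality with weights $b_i^2/\|b\|_2^2$, followed by (7) and (6), gives
$$
\psi(r)\le\frac{\sum_ib_i^2\,\psi(a_i/b_i)}{\|b\|_2^2}\le r+\frac\delta{\|b\|_2}.
$$
Now $\Lambda(\kappa)=\log(1/\Omega)=\Omega$. It follows that $\psi(\kappa)=\kappa$ and $\psi'(\kappa)=\Omega^{-2}>3$. By convexity, $\psi(r)-r\ge2(r-\kappa)$ whenever $r\ge\kappa$. In all cases, therefore, $\|a\|_2\le\kappa\|b\|_2+\delta/2$.

Since $\|\phi\|_2\le\|a\|_2+\delta$, the first assertion follows. The second follows from Sections 2.2 and 2.3, with $b=\mathrm{Eg}$. ∎

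### A.3. Proof of Theorem 2

Fix $L\ge2$, and let $N$ be a large integer. Split the inputs into levels $V_1,\dots,V_L$, with sizes $n_\ell$ and weights $w_\ell$ given by
$$
n_1=3N^{2L},\qquad n_\ell=N^{2(L+1-\ell)}\ \ (\ell\ge2),\qquad w_\ell=N^{\ell-1}.
$$
Then $n_1w_1^2=3N^{2L}$, and $n_\ell w_\ell^2=N^{2L}$ for $\ell\ge2$. With $V_{L+1}=\emptyset$, consider
$$
Y=\sum_{\ell=1}^L\sqrt{w_\ell}\,\Big(\sum_{j\in V_\ell}X_j\Big)\prod_{i\in V_{\ell+1}}X_i .
$$
Giving the monomial indexed by $j\in V_\ell$ to $X_j$ yields a point of the core. Hence
$$
\mathbb V(Y)^2\,\|\mathrm{Eg}\|_2^2\le\sum_\ell n_\ell w_\ell^2=(L+2)N^{2L}. \tag{8}
$$
The game $v=\mathbb V(Y)S^T$ is positive, and
$$
\hat v(x)=\sum_{\ell=1}^Lw_\ell\sum_{j\in V_\ell}\max(x_j,M_{V_{\ell+1}}).
$$

Given the levels above $\ell$, the law of the first $\ell$ levels of $\xi$ depends only on $m=M_{V_{\ell+1}}$. Denote it by $\mathbb P_\ell^m$. Its unnormalized density is the exponential of minus the first $\ell$ terms of $\hat v$. Let $e^{-Q_\ell(m)}$ be the integral of this function.

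The integrand is jointly log-concave in $(x,m)$. Marginals of log-concave functions are log-concave [17], so $Q_\ell$ is convex. Differentiating under the integral gives
$$
Q_\ell'(m)=n_\ell w_\ell\,\mathbb P_\ell^m(\xi_j\le m),\qquad j\in V_\ell. \tag{9}
$$

Set $\kappa_1=1$, and $\kappa_\ell=\kappa$ for $\ell\ge2$. We prove by induction on $\ell$ that, as $N\to\infty$ and uniformly in $m,t\in[0,1/(Nw_\ell)]$:

* **(a)** $\mathbb P_\ell^m(\xi_j\le t)\ge(\kappa_\ell-o(1))\,w_\ell t$ for $j\in V_\ell$;
* **(b)** if $\ell\ge2$, then $\mathbb P_\ell^m(w_\ell M_{V_\ell}>\Omega+\eta)\to0$ for each $\eta>0$.

For $\ell=1$, the coordinates are independent, with density proportional to $e^{-w_1\max(t,m)}$. This density is at least $w_1e^{-1/N}$ in the stated range, which gives (a).

Let $\ell\ge2$, and write $w=w_\ell$ and $n=n_\ell$. Apply (9) and (a) at level $\ell-1$, recalling that $3>\kappa$. This gives
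$$
\frac1wQ'_{\ell-1}(z/w)\ge(\kappa-o(1))\,n\min(z,1) \tag{10}
$$
for $0<z\le1$, and hence for all $z>0$ by convexity.

Let $K(z)=\int_0^ze^{-\max(s,wm)}ds$. Since $wm\le1/N$,
$$
e^{-1/N}(1-e^{-z})\le K(z)\le1-e^{-z}.
$$
Under $\mathbb P_\ell^m$, integrating out the lower levels shows that $\zeta=wM_{V_\ell}$ has density proportional to
$$
e^{-Q_{\ell-1}(z/w)}K(z)^{n-1}K'(z).
$$
By (10), its logarithmic derivative at $z>1/N$ is at most
$$
n\Big[\frac{e^{1/N}}{e^z-1}-(\kappa-o(1))\min(z,1)\Big].
$$
The function $(e^z-1)^{-1}-\kappa\min(z,1)$ is strictly decreasing. It vanishes at $z=\Omega$, because $e^\Omega=1/\Omega$. For large $N$, the logarithmic derivative is therefore at most $-cn$ on $[\Omega+\eta/2,\infty)$, for some $c=c(\eta)>0$. Translating by $\eta/2$ gives $\mathbb P_\ell^m(\zeta>\Omega+\eta)\le e^{-cn\eta/2}$, which proves (b).

By exchangeability, the event that $j\in V_\ell$ does not attain $M_{V_\ell}$ has probability $1-1/n$ and is independent of $\zeta$. Given this event and $\zeta$, the probability that $\xi_j\le t$ is
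$$
\min\Big(1,\frac{K(wt)}{K(\zeta)}\Big)\ge\min\Big(1,\frac{e^{-1/N}wt}{1-e^{-\zeta}}\Big).
$$
Since $wt\le1/N$ and $(1-e^{-\Omega})^{-1}=\kappa$, statement (a) follows from (b) by taking $\eta$ arbitrarily small. This completes the induction.

Finally, $M_{V_{L+1}}=0$, $Nw_\ell=w_{\ell+1}$ and $\Omega<1$. Applying (b) from the top level downwards shows that
$$
\mathbb P\big(M_{V_{\ell+1}}\le1/(Nw_\ell)\big)\to1\quad\text{for every }\ell .
$$
Then (a) and (2) give $\mathbb V(Y)\,\mathrm{PME}_j\ge(\kappa-o(1))w_\ell$ for $j\in V_\ell$ and $\ell\ge2$. Together with (8),
$$
\liminf_{N\to\infty}\frac{\|\mathrm{PME}\|_2^2}{\|\mathrm{Eg}\|_2^2}\ge\kappa^2\,\frac{L-1}{L+2}.
$$
Letting $L\to\infty$ and using Theorem 1 concludes the proof. ∎

### A.4. Proof of Proposition 1

The regularization amounts to adding $\varepsilon$ to $\sigma_D$, so $v_\sigma$ may be assumed positive. One has $\hat v_\sigma=\sum_A\sigma_AM_A$ and
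$$
M_A(x\vee y)+M_A(x\wedge y)\le M_A(x)+M_A(y).
$$
The density $p$ of $\xi$ thus satisfies $p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)$. The FKG inequality for such densities [11] states that any two nondecreasing square-integrable functions have nonnegative covariance.

Let $g\ge0$ be such a function, not depending on $x_j$. Then $\mathbb E[g\mid\xi_j\le\eta]\le\mathbb E[g]$. Since $\hat v_\sigma$ is Lipschitz, letting $\eta\downarrow0$ gives
$$
\mathbb E_{D_{-j}}[g]\le\mathbb E[g]. \tag{11}
$$
By Lemma 1, and by (11) with $g=M_{A\setminus\{j\}}\le M_A$,
$$
\frac{\partial}{\partial\sigma_A}\log\mathrm{PV}_j(D,v_\sigma)=\mathbb E[M_A]-\mathbb E_{D_{-j}}[M_{A\setminus\{j\}}]\ge0 .
$$
This proves the first assertion.

For $i\ne j$, taking $g=\mathbf 1_{\{x_i>t\}}$ gives $\mathbb P(\xi_i\le t)\le\mathbb P_{D_{-j}}(\xi_i\le t)$. By (2), $\mathrm{PV}_i(D,v_\sigma)\le\mathrm{PV}_i(D_{-j},v_\sigma)$. The restriction of $v_\sigma$ to any $B\subseteq D$ is a game of the same form, with each weight $\sigma_A$ moved to $A\cap B$. The second assertion follows by iteration. ∎

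### A.5. Proof of Theorem 3

The main step is the following estimate. Its proof is an induction on ratios of partition functions, a device familiar from lattice gases and the Lovász local lemma [18].

**Lemma 2.** *If $v_\sigma$ is positive and $\mathrm{Sh}_i(\sigma)\le s$ for all $i$, then*
$$
\mathbb P\big(M_B(\xi)\le t\big)\le(2est)^{|B|}\qquad\text{for all }B\subseteq D,\ t>0 .
$$

*Proof.* By scaling, assume that $s=1$. For $C\subseteq D$ and $0<t<\infty$, let
$$
Z_t(C)=\int_{[0,t]^C}\exp\Big(\sum_{A\subseteq C}\sigma_A(t-M_A)\Big)dx,\qquad Z_t(\emptyset)=1 .
$$
Let $\mathbb P_{t,C}$ be the law on $[0,t]^C$ with density $c\exp(-\sum_{A\subseteq C}\sigma_AM_A)$, where $c$ is the normalizing constant. The law of $\xi$ is included as the case $t=\infty$, $C=D$.

For $\emptyset\ne B\subseteq C$, consider the absolutely continuous function $F(r)=\mathbb P_{t,C}(M_B\le r)$ on $(0,t)$. Decompose according to $U=\{l\in C:x_l\le r\}$. If $A\not\subseteq U$, then $M_A=M_{A\setminus U}$. Therefore, for almost every $r$,
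$$
F(r)=\sum_{B\subseteq U\subseteq C}W_r(U)\,Z_r(U),\qquad F'(r)=\sum_{B\subseteq U\subseteq C}W_r(U)\sum_{j\in B}Z_r(U_{-j}), \tag{12}
$$
where
$$
W_r(U)=c\,e^{-r\sum_{A\subseteq U}\sigma_A}\int_{(r,t)^{C\setminus U}}\exp\Big(-\sum_{A\subseteq C,\ A\not\subseteq U}\sigma_AM_{A\setminus U}\Big)dx .
$$
The second identity in (12) is obtained by integrating the density over the faces $\{x_j=r=M_B\}$, for $j\in B$. On such a face, $r-M_A=0$ whenever $j\in A\subseteq U$.

For $0<t\le1/4$, put
$$
\theta(t)=\frac{1+\sqrt{1-4t}}{2t}.
$$
This function is decreasing, and satisfies $2\le\theta(t)\le1/t$ and $t\theta(t)^2=\theta(t)-1$. We claim that
$$
Z_t(C_{-j})\ge\theta(t)\,Z_t(C)\qquad\text{for }j\in C,\ 0<t\le1/4. \tag{13}
$$

Argue by induction on $|C|$. Let $x_{C_{-j}}$ have law $\mathbb P_{t,C_{-j}}$, and let $x_j$ be independent and uniform on $[0,t]$. Denote this joint law by $\mathbb P^*$. Then
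$$
\frac{Z_t(C)}{Z_t(C_{-j})}=t\;\mathbb E^*\exp\Big(\sum_{A\subseteq C,\ A\ni j}\frac{\sigma_A}{|A|}\;|A|(t-M_A)\Big). \tag{14}
$$
Under $\mathbb P_{t,C_{-j}}$, the induction hypothesis and (12) give $F'(r)\ge|B|\,\theta(t)F(r)$ for $r<t$. Apply this with $B=A_{-j}$ when that set is nonempty. For $0\le y<t$ and $j\in A\subseteq C$, one obtains
$$
\mathbb P^*(t-M_A\ge y)\le\Big(1-\frac yt\Big)e^{-(|A|-1)\theta(t)y}\le e^{-|A|\theta(t)y}.
$$
When $A=\{j\}$ this needs no induction hypothesis, which covers the base case. Thus $|A|(t-M_A)$ is stochastically dominated by an exponential variable of rate $\theta(t)$, and
$$
\mathbb E^*\big[e^{|A|(t-M_A)}\big]\le\frac{\theta(t)}{\theta(t)-1}.
$$
The weights $\sigma_A/|A|$ in (14) sum to at most $\mathrm{Sh}_j(\sigma)\le1$. By convexity of the exponential, (14) is at most $t\theta(t)/(\theta(t)-1)=1/\theta(t)$. This proves (13).

For the law of $\xi$, (12) and (13) give $F'\ge|B|\,\theta F$ on $(0,1/4)$. The substitution $y=\sqrt{1-4r}$ shows that
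$$
\int_0^{1/4}\Big(\frac1r-\theta(r)\Big)dr=\int_0^1\frac y{1+y}\,dy=1-\log2 .
$$
Hence, for $t\le1/4$,
$$
F(t)\le\exp\Big(-|B|\int_t^{1/4}\theta(r)\,dr\Big)\le\Big(4t\cdot\frac e2\Big)^{|B|}.
$$
For $t>1/4$ or $B=\emptyset$, the bound is trivial. ∎

*Proof of Theorem 3.* Take $\sigma_A=S_A$ and add $\varepsilon$ to each singleton weight. By Proposition 1, this can only increase the proportional values, while each $\mathrm{Sh}_i(\sigma)$ changes by $\varepsilon$. We may therefore assume that all singleton weights are positive. Let $\phi=\mathrm{PV}(D,v_\sigma)$. Lemma 2 with $B=\{i\}$, together with (2), gives the first assertion.

Let $H$ index $k$ largest Shapley effects. Put $\overline H=D\setminus H$, $s=\max_{j\in\overline H}\mathrm{Sh}_j(\sigma)$ and $\lambda=3es$. Split $\sigma=\sigma'+\sigma''$, where $\sigma''$ carries exactly the weights of the sets $A$ with $|A|\ge2$ and $|A\cap H|>|A|/3$. The game $v_{\sigma'}$ is positive. By Proposition 1, $\phi'=\mathrm{PV}(D,v_{\sigma'})$ satisfies $\phi'\le\phi$. Moreover,
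$$
\sum_{i\in D}(\phi_i-\phi_i')=\sum_A\sigma''_A\le3\sum_{i\in H}\mathrm{Sh}_i(\sigma''). \tag{15}
$$

From now on, $Z$ and $\mathbb P_{\overline H}$ refer to $v_{\sigma'}$. In the restriction of this game to $\overline H$, the Shapley value of $j\in\overline H$ is
$$
\sum_{A\ni j}\frac{\sigma'_A}{|A\setminus H|}\le\frac32\,s .
$$
Lemma 2 therefore gives
$$
\mathbb P_{\overline H}(M_B\le t)\le(\lambda t)^{|B|},\qquad B\subseteq\overline H. \tag{16}
$$
By (2) and the second part of Proposition 1, $\phi'_j\le\lambda$ for all $j\in\overline H$.

Now let $i\in H$ and $\gamma=\frac32\mathrm{Sh}_i(\sigma')$. If $t\le1/\lambda$ and $\sigma'_A>0$, then (16) yields
$$
\mathbb E_{\overline H}\big[(t-M_{A\setminus H})_+\big]\le\int_0^t(\lambda r)^{|A\setminus H|}dr\le\frac t{|A\setminus H|+1}\le\frac{3t}{2|A|}.
$$
Proposition 1, Lemma 1 and Jensen's inequality then give
$$
\begin{aligned}
\frac1{\phi_i'}\ge\frac{Z(\overline H\cup\{i\})}{Z(\overline H)}
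&=\int_0^\infty\mathbb E_{\overline H}\exp\Big(-\sum_{A\ni i}\sigma'_A(t-M_{A\setminus H})_+\Big)dt\\
&\ge\int_0^{1/\lambda}e^{-\gamma t}dt\ \ge\ \frac1{\lambda+\gamma},
\end{aligned}
$$
where the last step uses $1-e^{-z}\ge z/(1+z)$. Thus $\phi'_i\le\lambda+\frac32\mathrm{Sh}_i(\sigma')$ for $i\in H$.

Combining these bounds with (15), every set $J$ of $k$ inputs satisfies
$$
\sum_{i\in J}\phi_i\le k\lambda+\frac32\sum_{i\in H}\mathrm{Sh}_i(\sigma')+3\sum_{i\in H}\mathrm{Sh}_i(\sigma'')\le3eks+3\sum_{i\in H}\mathrm{Sh}_i(\sigma).
$$
Since $ks\le\sum_{i\in H}\mathrm{Sh}_i(\sigma)$, the theorem follows. ∎
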